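# Asymptotically exact estimation in sup-norm for multidimensional Hölder classes of unknown radius

Claude

*Autonomous unpublished manuscript*

A function of $d$ variables is observed in Gaussian white noise and estimated in sup-norm on an interior cube. Its Hölder exponents are known and at most 1, but its Hölder radius is unknown. Can the exact minimax constant still be attained? For isotropic classes, with $D=d/\beta$, the answer is yes if $1-\beta\le cD^{-2/3}$ and no if $1-\beta\ge 240D^{-2/3}$, where $c>0$ is absolute. In particular, an unknown Lipschitz constant costs nothing in any dimension. In the negative case, the longest interval of radii on which one estimator can be exact has relative length of order $D^{-2/3}$. For every anisotropic class, one estimator is exact for all vectors of Hölder constants in a sufficiently small fixed box. We also find the limiting cost of adaptation for isotropic classes as $D\to\infty$ with $\beta$ bounded away from 1.

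*Key Words:* adaptive estimation, anisotropic Hölder class, Chebyshev polynomials, minimax exact constant, uniform norm.

## 1 Introduction

Suppose that we observe

$$dY_t=f(t)\,dt+\frac{\sigma}{\sqrt n}\,dW_t,\qquad t\in[0,1]^d,$$

where $W$ is a Brownian sheet and $\sigma>0$ is known. The function $f$ lies in

$$\Sigma(L)=\{f:\mathbb R^d\to\mathbb R:\ |f(x)-f(y)|\le L\,g(x-y)\ \text{for all }x,y\}.$$

The known function $g$ has one of two forms:

$$\text{(A)}\quad g(x)=\sum_{i=1}^d l_i|x_i|^{\beta_i},\qquad\qquad\text{(I)}\quad g(x)=\|x\|^\beta .$$

Here $l_i>0$, the exponents are in $(0,1]$, and $\|\cdot\|$ is any norm. In case (I) we set $\beta_i=\beta$. Put

$$D=\sum_i\frac1{\beta_i},\qquad \tau=1-\min_i\beta_i,\qquad V=\operatorname{vol}\{g\le1\},$$

$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\frac1{D+2}},\qquad C_0(L)=\Big(\frac{\sigma^2D(D+1)L^D}{V}\Big)^{\frac1{D+2}},\qquad r_n(L)=C_0(L)\psi_n .$$

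Throughout, $\|\cdot\|_\infty$ is the supremum over a fixed closed cube $Q\subset(0,1)^d$. This leaves aside boundary effects, which are a separate matter. A loss is a continuous non-decreasing function $w$ of polynomial growth with $w(0)=0$. An estimator $\hat f_n$ is *exact at $L$* if, for every loss,

$$\lim_{n\to\infty}\ \sup_{f\in\Sigma(L)}\mathbb E_f\,w\big(\psi_n^{-1}\|\hat f_n-f\|_\infty\big)=w(C_0(L)).\tag{1}$$

The right-hand side is the asymptotic minimax risk. It was found by Korostelev (1993) for $d=1$ and by Bertin (2004) for the anisotropic classes (A). Donoho (1994) related it to optimal recovery. The bandwidths of their estimators depend on $L$, and a wrong value of $L$ changes the constant. The question is therefore whether one estimator can satisfy (1) for many values of $L$.

For quadratic risk on Sobolev ellipsoids, Efromovich and Pinsker (1984) answered the analogous question positively. In sup-norm, adaptive rates are well understood (see Lepski (2013)). The closest work on constants is that of Lepski (1992), Tsybakov (1998) and Bertin (2005). It concerns unknown regularity, where the competing classes have different rates and adaptation entails a loss of efficiency. An unknown radius has been studied at the level of constants in testing (Dümbgen and Spokoiny (2001), Ji and Nussbaum (2012), Brutsche and Riepl (2026)).

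We show that, for isotropic classes in any dimension, the answer is decided up to absolute constants by the size of $D(1-\beta)^{3/2}$. The origin of the exponent can be described informally. To serve two radii of ratio $1-\varepsilon$, an estimator must reduce its stochastic error by a fraction of order $\varepsilon^2$ wherever the stronger Hölder condition fails. It can do so if such places are rare. They cannot be found individually, but a polynomial statistic bounds their number and yields a reduction of order $\sqrt\varepsilon/D$. When $\varepsilon$ is small compared with $1-\beta$, no procedure yields more. The two quantities balance at $\varepsilon\asymp D^{-2/3}$.

Several of our tools are borrowed. Pairwise comparison of estimators goes back to Lepski, and its link with two-class moduli of continuity is developed by Cai and Low (2005). The max–min rule (4) is a variant of that of Juditsky and Nemirovski (2018). Unbiased polynomial statistics and moment matching come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) use Chebyshev extrapolation in a related way.

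Section 2 describes the estimator and states the results. Upper and lower bounds are proved in Sections 3 and 4, and three lemmas in the Appendix.

## 2 The estimator and main results

Write

$$\gamma=D/2,\qquad p=1+\gamma,\qquad \kappa=1/p\le 2/3,\qquad N=(1-\kappa)\log n .$$

Fix $L$, and let $r=r_n(L)$ and $u=Lg/r$. Since $\operatorname{vol}\{g\le a\}=Va^D$, the definition of $r$ says that

$$r^2\int(1-u)_+^2=2\sigma^2N/n.\tag{2}$$

For a kernel $k$, put

$$k[f](t)=\frac1r\int k(s-t)f(s)\,ds,\qquad \nu(k)=\frac\sigma r\sqrt{\frac{2N}n}\,\|k\|_2 .$$

Let $\langle\cdot,\cdot\rangle$ be the scalar product of the norm $\nu$. Denote by $k_R$ the probability density proportional to $(R-u)_+$. Thus $k_1$ is the kernel of Korostelev and Bertin. Finally, let $\omega(x)=(1-x^{1/(1-\tau)})^{1-\tau}$.

**Lemma 1.** *Let $R,\lambda>0$, $0<x<1$ and $f\in\Sigma(\lambda L)$. Then:*

1. *$|k_R[f]-f/r|\le\lambda(1-\kappa)R$ and $|(k_{xR}-k_R)[f]|\le\lambda(1-\kappa)R\,\omega(x)$.*
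2. *$\nu(k_R)=\kappa R^{-\gamma}$ and $\langle k_{xR},k_R\rangle=\nu(k_R)^2(1+\gamma(1-x))$. In particular, $\nu(k_{xR}-k_R)\le\nu(k_{xR})$.*
3. *$\omega(x)\le1$ and $1\le\omega(x)/(1-x)\le(e/(1-x))^\tau$.*

Fix a small $\eta>0$. Choose a rectangular grid $(t_j)$ in $Q$, with steps of order $r^{1/\beta_i}$, such that every $t\in Q$ satisfies $u(t-t_j)\le\eta$ for some $j$. The grid has $O(e^N)$ points. Estimators are defined on the grid and extended to be constant on its cells. They use the statistics

$$Y_j(k)=\frac1r\int k(s-t_j)\,dY_s=k[f](t_j)+\nu(k)Z_j(k),\qquad Z_j(k)\sim\mathcal N\Big(0,\frac1{2N}\Big).$$

All our kernels are supported in a set $\{u\le\text{const}\}$. Hence the grid splits into a bounded number of subgrids, within each of which the statistics at different points are independent.

Consider two radii $L$ and $\lambda L$ with $\lambda<1$, and write

$$\varepsilon=1-\lambda,\qquad m=\lambda^{1-\kappa}=r_n(\lambda L)/r,\qquad Y_j^+=Y_j(k_1),\qquad Y_j^-=Y_j(k_{\lambda^{-\kappa}}).$$

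In units of $r$, these last two statistics are the minimax estimators for the two radii. We test the hypothesis $f\in\Sigma(\lambda L)$ and use $Y_j^+$ if it is rejected. If it is accepted and $\lambda$ is close to 1, we use $Y_j^-$. If it is accepted and $\lambda$ is farther from 1, we project $Y_j^+$ on an interval

$$\Big[\min\{Y_j^-,\,Y_j(K)+a\},\ \max\{Y_j^-,\,Y_j(K)-a\}\Big].\tag{3}$$

The tests, the kernel $K$ and the number $a$ are specified in Section 3. Multiplying by $r$ gives an estimator $\hat f_{L,\lambda L}=\hat f_{\lambda L,L}$. We also set $\hat f_{L,L}=rY^+$. For a finite set $\mathcal L$ of radii, define pointwise

$$f_n^*=\max_{L\in\mathcal L}\ \min_{L'\in\mathcal L}\ \hat f_{L,L'} .\tag{4}$$

The final estimator lets $\mathcal L$ become dense and $\eta$ tend to 0, both slowly.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ such that the following holds for all $d\ge1$ and $L_0>0$.*

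*(i) In cases (A) and (I), if $\tau\le cD^{-2/3}$, one estimator is exact at every $L>0$.*

*(ii) In cases (A) and (I), whatever the exponents, one estimator is exact at every $L\in[(1-cD^{-2/3})L_0,\,L_0]$.*

*(iii) In case (I), suppose that $1-\beta\ge240D^{-2/3}$, and let $\lambda=1-60D^{-2/3}$. For any strictly increasing loss, no estimator satisfies (1) at both $L_0$ and $\lambda L_0$. The same conclusion holds with $\lambda=0.205$ whenever $\beta\le1/2$ and $d\ge16$.*

**Remark.** Among isotropic classes with $\beta\le1$, exact adaptation to all radii is thus possible in every dimension if and only if $\beta=1$. We do not locate the transition between the constants $c$ and $240$.

The next theorem allows the $d$ Hölder constants to vary separately. For a vector $\mathbf L$, exactness refers to the class $|f(x)-f(y)|\le\sum_iL_i|x_i-y_i|^{\beta_i}$ of Bertin (2004).

**Theorem 2.** *For every $(\beta_1,\dots,\beta_d)\in(0,1]^d$ there is $\varepsilon_0>0$ such that, for every $\mathbf L^0\in(0,\infty)^d$, one estimator is exact at all $\mathbf L\in\prod_i[L_i^0,(1+\varepsilon_0)L_i^0]$.*

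To measure the cost of adaptation, fix $L_0>0$ and $\Lambda>1$. Let $\mathcal C_g(\Lambda)$ be the infimum of the numbers $A\ge1$ for which some estimator satisfies

$$\sup_{L\in[L_0,\Lambda L_0]}\ \sup_{f\in\Sigma(L)}\mathbb P_f\big(\|\hat f_n-f\|_\infty>A^{\kappa/2}r_n(L)\big)\to0 .$$

Since $r_{n/A}\sim A^{\kappa/2}r_n$, this is the factor lost in sample size.

**Theorem 3.** *In cases (A) and (I),*

$$\mathcal C_g(\Lambda)\le\frac{4\,\Lambda^{2\Lambda/(1+\Lambda)}}{(1+\Lambda)^2}.$$

*In case (I), $\mathcal C_g(\Lambda)$ converges to this bound as $d/\beta\to\infty$ with $\beta$ bounded away from 1.*

Both halves of the proof use the quantity

$$S=\frac{(1+m)^p}{(1+\lambda)^{p-1}}=(1+\lambda)\,(\mathbb E\,U^\kappa)^{1/\kappa},$$

where $U$ takes the values $1$ and $1/\lambda$ with probabilities $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. By monotonicity of power means,

$$S\ \text{ decreases to }\ S_\infty(\lambda)=(1+\lambda)\lambda^{-\lambda/(1+\lambda)}>1\quad\text{as }D\uparrow\infty.\tag{5}$$

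The function $S_\infty$ increases on $(0,1]$, and the bound in Theorem 3 equals $4/S_\infty(1/\Lambda)^2$.

## 3 Upper bound

We write $a_j\preceq b_j$ if $a_j\le b_j+C\eta$ for all $j$, outside an event whose probability tends to 0 uniformly over the class considered. The constant $C$ does not depend on $\eta,n,f$ or $j$. A union bound gives $|Z_j(k)|\preceq1$. With $f_j=f(t_j)/r$, Lemma 1 then gives

$$|Y_j^+-f_j|\preceq1\ \text{ on }\Sigma(L),\qquad |Y_j^--f_j|\preceq m\ \text{ on }\Sigma(\lambda L).\tag{6}$$

Call two classes *compatible* if, for each $\eta>0$, one estimator has error at most $1+\eta$ times the corresponding $r_n$, with probability tending to 1 uniformly on each class. It suffices to obtain both bounds of (6) with a single rule.

We use two tests. In both lemmas, $Z_j=Z_j(K)$ for an arbitrary kernel $K$, and no independence between $Z_j$ and the test is assumed. The parameters are fixed as $n\to\infty$, and all convergences are uniform in $f$.

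**Lemma 2.** *Let $\varphi\neq0$ be a kernel, $s_j=\varphi[f](t_j)$ and $b\ge0$. There is a test which accepts with probability tending to 1 if $\max_j|s_j|\le b$, and such that, for arbitrary $f$, on acceptance*

$$|s_j|+\nu(\varphi)|Z_j|\preceq b+\nu(\varphi).$$

**Lemma 3.** *Let $\varphi=\varphi_0+\dots+\varphi_J$, $s_j=\varphi[f](t_j)$, $b>0$ and $0<a\le1$. Consider functions $f$ such that*

$$|\varphi_l[f]|\le2\cdot4^{-l}b\quad(0\le l\le J),\qquad|\varphi[f]|\le(1+10\cdot4^{-J})b.\tag{7}$$

*Put*

$$\Gamma=\sum_{l=0}^J2^{-l}\log\Big(3+\frac{4^l\nu(\varphi_l)}b\Big),\qquad\rho=\frac{\sqrt a}{25\,\Gamma}.$$

*There is a test which accepts with probability tending to 1 if $\max_j|s_j|\le b$, and such that, on acceptance, $|Z_j|\preceq\sqrt{1-\rho}$ at all points where $|s_j|>(1+a)b$.*

The rule (3) is analysed as follows.

**Lemma 4.** *Suppose that the test accepts with probability tending to 1 on $\Sigma(\lambda L)$, and that $|Y_j(K)-f_j|\preceq E_-$ on this class. Suppose that $|Y_j(K)-f_j|\preceq E_+$ on $\Sigma(L)$ when the test accepts. If $E_-+E_+\le\vartheta(1+m)$ with $\vartheta\ge1$, then the rule (3) with $a=E_--\vartheta m$ has error $\preceq\vartheta m$ on $\Sigma(\lambda L)$ and $\preceq\vartheta$ on $\Sigma(L)$.*

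*Proof.* We omit the terms $C\eta$. On $\Sigma(\lambda L)$, the whole interval (3) lies within $\vartheta m$ of $f_j$. On $\Sigma(L)$, given acceptance, its upper end is at least $f_j-E_+-E_-+\vartheta m\ge f_j-\vartheta$. Likewise its lower end is at most $f_j+\vartheta$. Projection on it therefore maps $[f_j-\vartheta,f_j+\vartheta]$ into itself, and (6) applies. On rejection, (6) applies directly. □

**Proposition 1.** *Let $x=\lambda^{2\kappa/3}$ and $v=\gamma(1-x)$. The classes $\Sigma(L)$ and $\Sigma(\lambda L)$ are compatible if*

$$\frac{\omega(x)}{1-x}-1\le1-\frac1{\cosh(v/2)}.\tag{8}$$

*In particular, they are always compatible when $\tau=0$.*

*Proof.* Take $R=1/x$, $K=(k_1+k_R)/2$ and $\varphi=(k_1-k_R)/2$. Use the test of Lemma 2 with $b=\lambda(1-\kappa)R\,\omega(x)/2$. By Lemma 1, it accepts with probability tending to 1 on $\Sigma(\lambda L)$, and there we may take

$$E_-=\lambda(1-\kappa)(1+R)/2+\nu(K).$$

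We have $K=k_1-\varphi$ and $\nu(\varphi)\le\nu(K)$. On $\Sigma(L)$, given acceptance, it follows that

$$|Y_j(K)-f_j|\le1-\kappa+|s_j|+\nu(\varphi)|Z_j|+(\nu(K)-\nu(\varphi))|Z_j|\preceq1-\kappa+b+\nu(K)=:E_+.$$

Let $q=x^\gamma$. Then $q\le e^{-v}$, $m=q^{3/2}$ and $\lambda R=m\sqrt x$. Lemma 1, together with $\sqrt A\le(A+B^2)/(2B)$ for $B=1+q$, gives

$$2p\,\nu(K)=\sqrt{1+q^2+2q^2(1+v)}\le1+m(2+v)\frac{\sqrt q}{1+q}\le1+m\,\frac{1+v/2}{\cosh(v/2)}.$$

Moreover,

$$E_-+E_+=1-\kappa+(1-\kappa)m\sqrt x\,\Big(1+\frac{\omega(x)-(1-x)}2\Big)+2\nu(K).$$

Since $p-\gamma\sqrt x\ge1+v/2$, we obtain

$$\frac pm(E_-+E_+-1-m)\le\frac v2\Big(\frac{\omega(x)}{1-x}-1\Big)-\Big(1+\frac v2\Big)\Big(1-\frac1{\cosh(v/2)}\Big).$$

This is non-positive by (8). Apply Lemma 4 with $\vartheta=1$. □

**Proposition 2.** *There is an absolute $c_1\in(0,1/8]$ such that $\Sigma(L)$ and $\Sigma(\lambda L)$ are compatible in each of the following cases:*

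*(a) $\varepsilon\le c_1D^{-2/3}$;*

*(b) $0<8\tau\le\varepsilon\le1/100$ and $D\tau^{3/2}\le1/2000$.*

*Proof.* Let $R=\lambda^{-\kappa}$, so that $m=\lambda R$. We shall choose $x$ and $\bar\omega$ with

$$1-x\ge\kappa,\qquad\omega(x)\le\bar\omega\le(1-x)e^{\varepsilon/4}.\tag{9}$$

Apply Lemma 3 to $\varphi=k_{xR}-k_R$, with $b=(1-\kappa)m\bar\omega$ and $a=\varepsilon/2$. Use $Y_j^-$ on acceptance and $Y_j^+$ on rejection. On $\Sigma(\lambda L)$ we have $|s_j|\le b$. By (6), it remains to show that $|Y_j^--f_j|\preceq1$ on $\Sigma(L)$, given acceptance.

The usual bounds for the bias and the stochastic term of $Y_j^-$ are $(1-\kappa)R$ and $\kappa m$. For $\varepsilon\le1/8$, Taylor's formula for $(1-\varepsilon)^\kappa$ gives

$$(1-\kappa)R+\kappa m=R(1-\kappa\varepsilon)\le1+\kappa(1-\kappa)R\varepsilon^2.\tag{10}$$

We must save the last term at every grid point.

If $|s_j|\le(1+\varepsilon/2)b$, write $k_R=k_{xR}-\varphi$. The bias is then at most

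$$(1-\kappa)R\big[x+(1+\varepsilon/2)(1-\varepsilon)e^{\varepsilon/4}(1-x)\big]\le(1-\kappa)R\,[1-\kappa\varepsilon/8].$$

This saves enough, because $\varepsilon\le1/8$.

At the other points, the stochastic term is $\preceq\kappa m(1-\rho/2)$. This saves enough if $\rho\ge3\varepsilon^2$, and hence if

$$\Gamma\varepsilon^{3/2}\le1/107.\tag{11}$$

We now check (7), (9) and (11) in the two cases.

(a) Take $\bar\omega=1$ and $x=4^{-J-1}\in(\varepsilon/20,\varepsilon/5]$. Then (9) holds. Let $\varphi_l=k_{4^{-l-1}R}-k_{4^{-l}R}$. On $\Sigma(L)$, Lemma 1 gives $|\varphi_l[f]|\le4^{-l}b/\lambda$ and $|\varphi[f]|\le b/\lambda\le(1+2\varepsilon)b$. These bounds imply (7). Also $\nu(\varphi_l)/b\le2\cdot2^{(l+1)D}$, so $\Gamma\le CD$ with $C$ absolute. Thus (11) holds when $c_1$ is small enough.

(b) Take $J=0$, $\bar\omega=\omega(x)$ and $1-x=\max(\kappa,e^{-\varepsilon/(8\tau)})\le2/3$. Then $\tau\log(e/(1-x))\le\varepsilon/4$, so (9) follows from Lemma 1. Condition (7) follows from $|\varphi[f]|\le b/\lambda$. Since $\nu(\varphi)/b\le3x^{-\gamma}$ and $\log(1/x)\le2(1-x)$,

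$$\Gamma\le2+D(1-x)\le4+De^{-\varepsilon/(8\tau)}.$$

Finally, $y^{3/2}e^{-y/8}\le10$ for all $y>0$. Hence $\Gamma\varepsilon^{3/2}\le0.004+10D\tau^{3/2}\le0.009<1/107$. □

**Proposition 3.** *For every $(\beta_1,\dots,\beta_d)\in(0,1]^d$ there is $\varepsilon_0>0$ such that the classes with vectors $\mathbf L$ and $\mathbf L'$ are compatible whenever $\max_i|\log(L_i/L_i')|\le\varepsilon_0$.*

*Proof.* Assume that $\mathbf L\ne\mathbf L'$ and $r_n(\mathbf L')\le r_n(\mathbf L)$. Use the notation of Section 2 for the class $\mathbf L'$, so that $r=r_n(\mathbf L')$. Constants below depend only on the exponents.

Let $X$ have density $k_1$. By Dirichlet's integral, $L_i'|X_i|^{\beta_i}/r$ has mean $b_i=\kappa/(2\beta_i)$, and $\sum b_i=1-\kappa$. With $\varepsilon_i=\log(L_i/L_i')$,

$$r_n(\mathbf L)/r=\exp\Big(\sum_ib_i\varepsilon_i\Big)\ge1 .$$

Relabel the coordinates so that $\varepsilon:=\varepsilon_1=\max_i\varepsilon_i$. Then $\varepsilon>0$ and $|\varepsilon_i|\le C\varepsilon$ for all $i$. On the class $\mathbf L$, the bias of $Y_j(k_1)$ is at most $B=\sum b_ie^{\varepsilon_i}$, and

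$$B+\kappa\le r_n(\mathbf L)/r+C\varepsilon^2.\tag{12}$$

Let $k'$ be the density of $((\varepsilon/4)^{1/\beta_1}X_1,X_2,\dots,X_d)$, and let $\varphi=k'-k_1$. Then $|\varphi[f]|\le b_1$ on the class $\mathbf L'$, and $|\varphi[f]|\le e^\varepsilon b_1\le2b_1$ on the class $\mathbf L$. Also $\nu(\varphi)\le2\kappa(\varepsilon/4)^{-1/(2\beta_1)}$.

Apply Lemma 3 with $J=0$, $b=b_1$ and $a=\varepsilon/4$. It gives $\rho\ge\sqrt\varepsilon/(C\log(1/\varepsilon))$. Use $Y_j(k_1)$ on acceptance, and the minimax estimator for $\mathbf L$ on rejection.

As before, only acceptance under the class $\mathbf L$ needs attention. Where $|s_j|\le(1+\varepsilon/4)b_1$, the bias is at most

$$B-(1-\varepsilon/4)e^\varepsilon b_1+(1+\varepsilon/4)b_1\le B-b_1\varepsilon/4 .$$

Elsewhere the stochastic term is $\preceq\kappa-\kappa\rho/2$. For small $\varepsilon_0$, both savings exceed the term $C\varepsilon^2$ in (12). □

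We now complete the upper bounds. Under the assumptions of Theorem 1(ii) or Theorem 2, all pairs of classes are compatible, by Proposition 2(a) or Proposition 3.

The same is true under the assumption of Theorem 1(i). The case $\tau=0$ is contained in Proposition 1. For $\tau>0$, choose $c\le\min(c_1/8,\,2000^{-2/3})$. Proposition 2 then covers every $\varepsilon\le1/100$. For $\varepsilon>1/100$, the parameters of Proposition 1 satisfy $1-x\ge\kappa/150$ and $v\ge1/450$. By Lemma 1,

$$\log\frac{\omega(x)}{1-x}\le c\,\sup_{D\ge1}D^{-2/3}\log\big(75e(D+2)\big).$$

So (8) holds if the absolute constant $c$ is small enough.

It remains to pass from pairs to all radii. For each $L\in\mathcal L$, the estimator (4) satisfies

$$\min_{L'}\hat f_{L,L'}\le f_n^*\le\max_{L'}\hat f_{L',L}.$$

It therefore inherits the error bound on $\Sigma(L)$ from the pair estimators. Given a compact interval or box, choose $\mathcal L$ inside it so that each class is contained in a class of $\mathcal L$ whose $r_n$ is at most $1+\eta$ times larger.

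The normalized errors have bounded moments of every order. Indeed, they are dominated by a constant times $1+\max_{j,k}|Z_j(k)|$, where $k$ ranges over finitely many kernels. For each integer $i$ we thus obtain an estimator such that, for all $n\ge n_i$,

$$\sup_L\sup_{f\in\Sigma(L)}\mathbb E_f\Big(\frac{\|f_n^*-f\|_\infty}{r_n(L)}-1\Big)_+^i\le i^{-i}.$$

For Theorem 1(i), the first supremum is over $[1/i,i]$. Take $n_i\uparrow\infty$ and use the $i$-th estimator for $n_i\le n<n_{i+1}$. The upper limit in (1) is then at most $w(C_0(L))$ for every loss. The reverse inequality is (13) below. This proves Theorem 1(i), (ii) and Theorem 2.

For Theorem 3, apply Lemma 4 with a test that always accepts and with $K=k_R$, $R=(2/(1+\lambda))^\kappa$. Then

$$E_-+E_+=(1+\lambda)(1-\kappa)R+2\kappa R^{-\gamma}=(1+m)(2/S)^\kappa .$$

By (5), $\vartheta=(2/S_\infty(1/\Lambda))^\kappa$ is admissible for every pair of radii in $[L_0,\Lambda L_0]$. The rule (4) now gives the upper bound of Theorem 3.

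## 4 Lower bound

We first recall the argument for a known radius (Korostelev (1993), Bertin (2004, Section 4)). Any fixed subcube of $Q$ contains $M\asymp\psi_n^{-D}=e^{N+o(N)}$ well separated translates of $(1-\eta)r(1-u)_+$. Give them independent uniform signs. By (2), the Bayes rule misjudges each sign independently with probability $\Phi(-(1-\eta)\sqrt{2N})$, and $M$ times this probability tends to infinity. Letting $\eta\to0$ slowly, we get priors on $\Sigma(L)$ under which every estimator satisfies

$$\mathbb P\big(\|\hat f_n-f\|_\infty\ge(1-o(1))\,r_n(L)\big)\to1 .\tag{13}$$

From now on we are in case (I). Fix $\Delta\in(1,2)$, define $R$ by $(1+\lambda)R^p=\Delta$, and put $F=(R-u)_+$.

A *shape* is a function $G$ supported in $\{u\le R\}$ with $|G|\le R$. It has *level* $\lambda$ if $rG\in\Sigma(\lambda L)$. Write $\|G\|_*=r\sqrt n\,\|G\|_2/(\sigma\sqrt{2N})$. By (2), $\|(a-u)_+\|_*=a^p$. In particular, the distance between $F$ and $-\lambda F$ is $\Delta$.

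Place $M\asymp\psi_n^{-D}$ translates of $\{u\le R\}$ in a subcube of $Q$, with $u(s-t)\ge2R/\lambda$ for $s,t$ in different translates. We call these translates cells. Putting $r$ times a shape of level $\lambda$ in each cell gives a function of $\Sigma(\lambda L)$. The same holds for level 1 and $\Sigma(L)$.

Let $\pi_0$ and $\pi_1$ be finitely supported laws on shapes of levels $\lambda$ and 1 respectively. Draw the shapes independently from $\pi_i$. In a second subcube, at positive distance from the first, add an independent function drawn from the prior of (13) for $\Sigma(\lambda L)$. For large $n$ this preserves both classes. Denote by $\mathbb P_i$ the joint law of $f$ and the observations.

**Proposition 4.** *Suppose that the total variation distance between the laws of the observations under $\mathbb P_0$ and $\mathbb P_1$ tends to 0. Suppose also that, for some $\rho\in(0,1)$ and all large $n$,*

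$$\pi_0(-\lambda F)\ge\tfrac12,\qquad\pi_1(F)\ge e^{-\rho N},\qquad\Delta<1+\sqrt{1-\rho}.$$

*Then, for every $0<\vartheta<(\Delta/S)^\kappa$ and every estimator,*

$$\mathbb P_0\big(\|\hat f_n-f\|_\infty\le\vartheta mr\big)+\mathbb P_1\big(\|\hat f_n-f\|_\infty\le\vartheta r\big)\le1+o(1).\tag{14}$$

*If moreover $\Delta>S$ and $w$ is strictly increasing, no estimator satisfies (1) at both $L$ and $\lambda L$.*

*Proof.* Let $\phi_G$ be the density of the observations in a cell of shape $G$, with respect to pure noise. Let $p_i$ be its mixture under $\pi_i$. Denote by $H_j\in[0,1]$ the value in cell $j$ of

$$H=\frac{\min(\phi_{-\lambda F}/2,\ e^{-\rho N}\phi_F)}{p_0+p_1}.$$

Given the observations, the shapes are independent. The posterior probability of $-\lambda F$ in cell $j$ under $\mathbb P_0$ is at least $H_j$. So is the posterior probability of $F$ under $\mathbb P_1$.

At the centre of a cell, these two shapes differ by

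$$(1+\lambda)R=(1+m)(\Delta/S)^\kappa>\vartheta(1+m).$$

At each centre, therefore, $\hat f_n/r$ is farther than $\vartheta m$ from $-\lambda R$ or farther than $\vartheta$ from $R$. The product of the posterior probabilities of the two events in (14) is thus at most $\exp(-\sum H_j)$. Their sum is at most $1+\exp(-\frac12\sum H_j)$.

Reduction to a one-dimensional sufficient statistic gives

$$\mathbb E_0H+\mathbb E_1H=\sqrt{N/\pi}\int\min\Big(\tfrac12e^{-Ny^2},\ e^{-N(\rho+(\Delta-y)^2)}\Big)\,dy .$$

On the non-empty interval $\Delta-\sqrt{1-\rho}<y<1$, both $y^2$ and $\rho+(\Delta-y)^2$ are less than 1. Hence $M(\mathbb E_0H+\mathbb E_1H)\to\infty$. By independence of the cells, $\min_i\mathbb E_i\exp(-\frac12\sum H_j)\to0$. The assumption on total variation now gives (14).

For the last assertion, take $1<\vartheta<(\Delta/S)^\kappa$ and suppose that (1) holds at $\lambda L$. Under $\mathbb P_0$, relation (13) holds with radius $\lambda L$. As $w$ is strictly increasing, the first probability in (14) must tend to 1. The second then tends to 0, and the maximal risk on $\Sigma(L)$ is at least $w(\vartheta C_0(L))-o(1)$. □

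To construct the priors, fix $x\in(0,1)$ and flatten the top of the cone:

$$F_v=F-v\,(xR-u)_+,\qquad0\le v\le1 .$$

The perturbation has norm $\delta:=\|(xR-u)_+\|_*=x^pR^p\le2x^p$.

**Lemma 5.** *Let $0<y<x$ satisfy $(1-y)^\tau\le\lambda$ and $v_*:=\varepsilon(1-y)/(x-y)<1$. Then $F_v$ has level $\lambda$ for all $v\in[v_*,1]$.*

*Proof.* Let $a=u(s)<a'=u(t)$. The triangle inequality for the norm gives

$$u(s-t)\ge(a'^{1/\beta}-a^{1/\beta})^\beta\ge(a'-a)(1-a/a')^{-\tau}.\tag{15}$$

We bound the increment of $F_v$ by $\lambda$ times the middle expression. Since $F_v$ vanishes for $u\ge R$, we may assume $a'\le R$. The increment lies between 0 and $a'-a$. If $a\ge yR$, then (15) and $(1-y)^\tau\le\lambda$ give the claim. If $a<yR$, at least a fraction $(x-y)/(1-y)$ of $[a,a']$ lies below $xR$. The increment is then at most $(1-\varepsilon)(a'-a)$. □

**Proposition 5.** *In the setting of Lemma 5, let $A=\operatorname{arccosh}\frac{1+v_*}{1-v_*}$, and let $\alpha>0$ satisfy*

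$$8e\,x^{2p}\le\alpha e^{-4/\alpha}.\tag{16}$$

*If $\alpha A<\rho<1$ and $1<\Delta<1+\sqrt{1-\rho}$, there are priors satisfying the assumptions of Proposition 4.*

*Proof.* Let $k=\lceil\alpha N\rceil$. Let $v_0,\dots,v_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[v_*,1]$. Lagrange's formula gives $P(0)=\sum\ell_iP(v_i)$ for all polynomials of degree at most $k$. The $\ell_i$ alternate in sign. Applying the formula to the Chebyshev polynomial therefore gives $\sum|\ell_i|=\cosh(kA)$.

Put $\Omega=\sum\ell_i^+=1+\sum\ell_i^-\le e^{kA}$. Writing $[G]$ for the point mass at $G$, define

$$\pi_0=\tfrac12[-\lambda F]+\frac1{2\Omega}\sum_i\ell_i^+[F_{v_i}],\qquad\pi_1=\tfrac12[-\lambda F]+\frac1{2\Omega}\Big([F]+\sum_i\ell_i^-[F_{v_i}]\Big).$$

These laws have the required levels, and $\pi_1(F)\ge e^{-\rho N}$ for large $n$.

The two laws of $v\in[0,1]$ have equal moments up to order $k$. Expand $(p_1-p_0)/\phi_F$ in Hermite polynomials and apply the Cauchy–Schwarz inequality. With $j!\ge(j/e)^j$ and (16), this gives

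$$\Big(\int|p_1-p_0|\Big)^2\le\sum_{j>k}\frac{(2N\delta^2)^j}{j!}\le\sum_{j>k}\Big(\frac{2e\delta^2}\alpha\Big)^j=O(e^{-4N}).$$

The total variation distance between the full laws is therefore $O(Me^{-2N})=o(1)$. □

*Proof of Theorem 1(iii).* Take $L=L_0$. We have $\varepsilon=60D^{-2/3}\le\tau/4$, and in particular $D>12$. Choose $y=1/4$ and $x=1/2$. Then $(3/4)^\tau\le1-\tau/4\le\lambda$, $v_*=3\varepsilon\le3/4$ and

$$A\le\operatorname{arccosh}(1+24\varepsilon)\le7\sqrt\varepsilon .$$

For $\alpha=8/D$, condition (16) reads $(eD/4)2^{-D}\le e^{-D/2}$, which holds for $D\ge12$. Since $60^{3/2}>448$, we have $\alpha A\le56\sqrt\varepsilon/D<\varepsilon^2/8$. Choose $\rho$ strictly between $\alpha A$ and $\varepsilon^2/8$. Comparing $S$ with its value at $\kappa=1/2$ gives

$$S\le2-\frac{(1-\sqrt\lambda)^2}{1+\lambda}\le2-\frac{\varepsilon^2}8<2-\rho\le1+\sqrt{1-\rho}.$$

We may thus take $\Delta>S$ in Propositions 5 and 4.

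For $\beta\le1/2$ and $d\ge16$, a sparse mixture in the manner of Ingster (1997) suffices. Take $\lambda=0.205$, $x=0.92$, $\Delta=1.6$ and $\rho=0.61$. For $z\in[x,1)$,

$$\frac{1-z}{(1-z^{1/\beta})^\beta}\le\sqrt{\frac{1-z}{1+z}}<\lambda .$$

By the first inequality of (15), $F_1$ has level $\lambda$. Let $\pi_0$ be uniform on $\{-\lambda F,F_1\}$, and obtain $\pi_1$ by moving mass $e^{-\rho N}$ from $F_1$ to $F$.

As $p\ge17$, we have $\delta\le0.92^{17}\cdot1.6/1.205<0.322$. The $\chi^2$-divergence of $p_1$ from $p_0$ is at most $2e^{2N(\delta^2-\rho)}=o(1/M)$, so the total variation distance tends to 0. By (5), $S$ is at most its value at $p=17$, which is less than $1.596$. Thus $S<\Delta<1+\sqrt{0.39}$, and Proposition 4 applies. □

*End of the proof of Theorem 3.* Let $L=\Lambda L_0$, $\lambda=1/\Lambda$ and $\tau\ge\tau_0>0$. Choose $y$ with $(1-y)^{\tau_0}\le\lambda$, and then $x<1$ so close to 1 that $v_*<1$. These choices, and hence $A$, do not depend on $D$.

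Given $\Delta\in(1,2)$, fix $\rho$ with $\Delta<1+\sqrt{1-\rho}$, and then $\alpha<\rho/A$. Condition (16) holds for all large $D$. Relation (14) then gives $\mathcal C_g(\Lambda)\ge(\Delta/S)^2$. Let $D\to\infty$, use (5), and finally let $\Delta\uparrow2$. □

## 5 Appendix

*Proof of Lemma 1.* Let $X$ have density $k_R$. Since $\operatorname{vol}\{u\le a\}$ is proportional to $a^D$, the variable $u(X)/R$ has the law $\mathrm{Beta}(D,2)$. Its mean is $1-\kappa$, which gives the bias bound.

The vector $X'=(x^{1/\beta_i}X_i)_i$ has density $k_{xR}$. The function $b\mapsto(1-x^{1/b})^b$ is decreasing, so $u(X-X')\le\omega(x)u(X)$. This proves the second bound of part 1, and also $\omega(x)\ge1-x$.

We have $\int(1-u)_+^2=\kappa\int(1-u)_+$, so (2) gives $\nu(k_1)=\kappa$. Scaling gives $\nu(k_R)$. Next,

$$\frac{\langle k_{xR},k_R\rangle}{\nu(k_R)^2}=\frac{\mathbb E(R-u(X'))}{\mathbb E(R-u(X))}=\frac{1-(1-\kappa)x}\kappa=1+\gamma(1-x).$$

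Finally, with $b=1-\tau$, we have $1-x^{1/b}\le(1-x)/b$ and $b^{-b}\le e^\tau$. This gives the last bound of part 3. □

*Proof of Lemma 2.* Write $\nu=\nu(\varphi)$, and accept when $\max_j|Y_j(\varphi)|\le b+(1+\eta)\nu$. The first assertion is a union bound. For the second, put

$$z_j=1+\eta+(b-|s_j|)/\nu,\qquad\Theta=\sum_j\Phi(-\sqrt{2N}z_j).$$

If some $z_j<-\eta$, the acceptance probability is at most $e^{-N\eta^2}$. Suppose that all $z_j\ge-\eta$. Independence within subgrids bounds the acceptance probability by $e^{-\Theta/C'}$, where $C'$ is the number of subgrids. On the other hand, $\Phi(-s-t)\le\Phi(-s)e^{-t^2/2}$ for $s,t\ge0$, so

$$\mathbb P(|Z_j|>z_j+2\eta\ \text{for some }j)\le2\Theta e^{-N\eta^2}.$$

The smaller of these two bounds tends to 0, uniformly in $\Theta$. □

*Proof of Lemma 3.* By scaling, assume $b=1$. Put

$$h_l=2\cdot4^{-l},\qquad k=\lfloor N/(50\Gamma)\rfloor,\qquad k_l=\lceil20k2^{-l}\rceil,\qquad P(y)=T_{2k}(y_0+\dots+y_J),$$

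where $T_{2k}$ is the Chebyshev polynomial. Call $y$ admissible if $|y_l|\le h_l$ for all $l$ and $|\sum y_l|\le1+5h_J$. By (7), the vectors $\theta_j=(\varphi_l[f](t_j))_l$ are admissible.

*Step 1: lowering the degrees.* Let $\Pi_l$ truncate at degree $k_l$ the Chebyshev expansion in $y_l\in[-h_l,h_l]$. Its norm on bounded functions is at most $2k_l+1$. Put $\mu=\Pi_0\cdots\Pi_JP$, so that

$$P-\mu=\sum_l\Pi_{l+1}\cdots\Pi_J(I-\Pi_l)P .$$

We use Bernstein's theorem (Trefethen (2013), Theorem 8.2). If a function is analytic and bounded by $B$ in the ellipse with foci $\pm1$ and sum of semi-axes 2, then truncation at degree $k_l$ has error at most $2B\,2^{-k_l}$ on $[-1,1]$.

Start from an admissible point. Let $y_{l+1},\dots,y_J$ range over their intervals, and let $y_l$ range over $h_l$ times this ellipse. The sum of the coordinates stays within

$$5h_J+\tfrac94h_l+\tfrac23h_l\le8h_l$$

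of $[-1,1]$. We have $|T_{2k}(z)|\le\exp\big(2k\sqrt{2\operatorname{dist}(z,[-1,1])}\big)$, so $B=\exp(12k2^{-l})$ is a valid bound. Since $20\log2>13$ and $J$ is fixed, it follows that $\mu=P+o(1)$ uniformly on admissible points.

*Step 2: an unbiased estimator.* On the box $\prod[-h_l,h_l]$ we have $|P|\le T_{2k}(8/3)\le6^{2k}$. Bernstein's bound for the growth of a polynomial outside an interval, applied in each variable, gives

$$|\mu(z)|\le e^{o(N)}\,6^{2k}\prod_l(1+2|z_l|/h_l)^{k_l},\qquad z\in\mathbb C^{J+1}.\tag{17}$$

Write $X_j=(Y_j(\varphi_l))_l=\theta_j+\xi$, where $\xi$ is a centred Gaussian vector of known covariance. Let $\xi'$ be an independent copy of $\xi$, and define the real polynomial $\Psi(z)=\mathbb E\,\mu(z+i\xi')$. Then

$$\mathbb E\Psi(X_j)=\mu(\theta_j),\qquad\mathbb E\Psi(X_j)^2=\mathbb E\big|\mu\big(\theta_j+(\xi+i\xi')/\sqrt2\big)\big|^2 .$$

To see this, write $\xi$ as a linear image of a standard Gaussian vector and expand $\mu$ about $\theta_j$ in those coordinates. Each monomial of multi-index $\mathbf a$ becomes a Hermite polynomial. Both the Hermite polynomials and the complex Gaussian monomials are orthogonal, with squared norms $\mathbf a!$.

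Let $\bar k=\sum k_l$, which is at most $N$ for large $n$. The $l$-th coordinate of $(\xi+i\xi')/\sqrt2$ has $L^{2\bar k}$-norm at most $\nu(\varphi_l)\sqrt{\bar k/(2N)}\le\nu(\varphi_l)$. By (17), Hölder's inequality and $\Gamma\ge\log3$,

$$\mathbb E\Psi(X_j)^2\le e^{o(N)}\,6^{4k}\prod_l\big(3+4^l\nu(\varphi_l)\big)^{2k_l}\le e^{47k\Gamma+o(N)}\le e^N$$

for large $n$.

*Step 3: the test.* Accept if $\sum\Psi(X_j)\le e^{(1+\eta^2/4)N}$ on every subgrid. Each of these sums has variance $O(e^{2N})$. If all $|s_j|\le1$, each has mean $O(e^N)$, and Chebyshev's inequality gives the first assertion.

In general $T_{2k}(s_j)\ge-1$. If $|s_j|>1+a$, then

$$T_{2k}(s_j)\ge\tfrac12e^{2k\sqrt a}=e^{\rho N+O(1)}.$$

Suppose that some subgrid contains more than $e^{(1-\rho+\eta^2/2)N}$ such points. The mean of its sum is then at least a constant times $e^{(1+\eta^2/2)N}$, and the test rejects with probability tending to 1.

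Otherwise these points form a non-random set of size $O(e^{(1-\rho+\eta^2/2)N})$. By a union bound, $|Z_j|\le\sqrt{1-\rho}+\eta$ on this set, outside an event of probability $O(e^{-N\eta^2/2})$. □
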